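# The Physical Limit of Momentum in Randomized Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a massive particle with friction can accelerate randomized coordinate descent. Yang, Arora, Braverman and Zhao model coordinate descent with Nesterov's momentum as a damped oscillator, and infer that $O(d\sqrt\kappa\log(1/\varepsilon))$ iterations suffice in dimension $d$ with condition number $\kappa$. We allow any schedule of step sizes in $[0,1/L_{\max}]$ and momentum coefficients in $[0,1]$. On quadratics, for all $d$ above an absolute constant, we prove that the best schedule needs

$$\Theta\Big(\frac{d\kappa}{\log\kappa}\log\frac1\varepsilon\Big)$$

iterations to reduce the expected error by a small factor $\varepsilon$. Thus no schedule attains the inferred rate, but momentum does gain an unbounded factor, of order exactly $\log\kappa$. Without strong convexity, the optimal error after $N$ iterations is of order $d/(N\log(N/d))$.

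## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is convex and a partial derivative is much cheaper than a full gradient. Let $L_{\max}$ be the largest coordinate smoothness constant, $\mu$ the strong convexity constant, and $\kappa=L_{\max}/\mu$. Randomized coordinate gradient descent (RCGD) reduces the expected error by a factor $\varepsilon$ in $O(d\kappa\log(1/\varepsilon))$ iterations (Nesterov, 2012). Methods with a specially weighted auxiliary sequence replace $\kappa$ by $\sqrt\kappa$ (Nesterov, 2012; Lin et al., 2014).

Yang et al. (2016) study a simpler method, which they call ARCG. It is Nesterov's accelerated gradient method (NAG) with the gradient replaced by one random partial derivative. They observe that its small-step limit is the damped oscillator

$$m\ddot X+c\dot X+\nabla f(X)=0.$$

From the energy decay of this system, they infer an error $O(1/N^2)$ for convex functions. Under quadratic growth they infer a decay exponent $2/(5d\sqrt\kappa)$ per iteration.

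Another line of work shows that sampling noise can cancel the benefit of momentum. With constant parameters, there are least squares problems on which stochastic heavy ball (Kidambi et al., 2018) and stochastic NAG (Liu and Belkin, 2020) gain at most a constant factor over stochastic gradient descent. Yarotsky and Velikanov (2024) observe that a classical accelerating schedule diverges under sampling noise. Omiya et al. (2026, Appendix J) show that the usual proof of acceleration fails for the ARCG recursion, and point out that this is not an impossibility result.

These results leave open what time-varying mass and friction can achieve. A schedule can pass through unstable parameters and remove the noise afterwards, so stability conditions for constant parameters do not settle the question.

**Our Contribution (I):** We prove a lower bound for **every schedule** in the range above, deterministic or random (Theorem 1). It covers ARCG and the coordinate heavy ball method of Loizou and Richtárik (2017). The hard instances are strongly convex quadratics, so the bound also applies under the Polyak–Łojasiewicz and quadratic growth conditions. The obstruction is **heating**: a particle that moves quickly along a soft direction excites a stiff direction, which returns the energy as noise.

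**Our Contribution (II):** We construct a **matching schedule** for all quadratics (Theorem 2). It alternates a massless cooling stroke with a critically damped stroke, and is faster than RCGD by a factor of order $\log\kappa$. We also obtain matching bounds without strong convexity (Theorem 3). Table 1 summarizes the results.

*Table 1: Orders of the worst-case bounds on quadratics.*

| | Iterations, strongly convex | Error after $N$ iterations, convex |
|---|---|---|
| RCGD | $d\kappa\log\frac1\varepsilon$ | $d/N$ |
| ARCG, as inferred by Yang et al. (2016) | $d\sqrt\kappa\log\frac1\varepsilon$ | $d/N^2$ |
| Best schedule (this paper, upper and lower bounds) | $\dfrac{d\kappa}{\log\kappa}\log\frac1\varepsilon$ | $\dfrac{d}{N\log(N/d)}$ |

Two of our ingredients come from earlier work. Expanding second moments into products of response functions is a standard device; see Yarotsky and Velikanov (2024). The analysis of the cooling stroke adapts the moving comparator of Zamani and Glineur (2023), which Liu and Zhou (2023) used for stochastic methods.

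We normalize $L_{\max}=1$, place a minimizer at the origin, and make the following assumption.

**Assumption 1 (quadratic potential).** We have $f(x)=\frac12x^\top Ax$ with $A\succeq0$ and $A_{ii}\le1$ for all $i$. We write $\mathcal Q$ for this class, and $\mathcal Q_\kappa$ for the subclass with $A\succeq I/\kappa$.

Throughout, $\kappa\ge2$ and $\ell=\lfloor\log_2\kappa\rfloor$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $C_1,C_2,C_3,K_0,d_0$ are absolute and fixed. Intervals of indices consist of consecutive integers.

## 2 From Coordinate Momentum to a Heated Oscillator

### 2.1 A Unified Framework for Momentum Schedules

Let $i_0,i_1,\dots$ be independent and uniform on $\{1,\dots,d\}$. Starting from $x_0$ and $v_0=0$, consider

$$
\begin{aligned}
y_k&=x_k+\beta_kv_k,& g_k&=\nabla_{i_k}f(y_k)\,e_{i_k},\\
v_{k+1}&=\alpha_kv_k-\eta_kg_k,& x_{k+1}&=x_k+v_{k+1}.
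\end{aligned}\tag{1}
$$

This is ARCG if $\beta_k=\alpha_k$, coordinate heavy ball if $\beta_k=0$, and RCGD if $\alpha_k=\beta_k=0$.

**Assumption 2 (admissible schedule).** We have $0\le\eta_k\le1$ and $0\le\beta_k\le\alpha_k\le1$. The schedule may depend on $d$, $\kappa$ and the horizon $N$. It may be random, provided that it is independent of the sampled coordinates.

In the rest of Section 2, the schedule is deterministic, all $\eta_k$ and $\alpha_k$ are positive, and $d\ge d_0$. We also set $\beta_N=0$, which leaves $x_N$ unchanged and gives $y_N=x_N$.

Put $\pi_k=\alpha_1\cdots\alpha_k$, with $\pi_0=1$, and $w_j=\eta_j/\pi_j$. Unrolling (1) gives

$$y_k=x_0-\sum_{0\le j<k}H_{kj}g_j,\qquad H_{kj}=w_j\Big(\sum_{i=j}^{k-1}\pi_i+\beta_k\pi_{k-1}\Big).$$

Since $\beta_k\le\alpha_k$,

$$w_j\sum_{i=j}^{k-1}\pi_i\le H_{kj}\le w_j\sum_{i=j}^{k}\pi_i.\tag{2}$$

In particular, $H_{kj}$ is positive and nondecreasing in $k$. Set $H_{k,-1}=1$. For $-1\le j<k$, define the response polynomials

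$$G_{kj}(\lambda)=\sum_{p\ge0}\Big(-\frac\lambda d\Big)^p\sum_{j<t_1<\dots<t_p<k}H_{kt_p}H_{t_pt_{p-1}}\cdots H_{t_1j},\tag{3}$$

where the term $p=0$ is $H_{kj}$.

Write $g_j=Ay_j/d+\zeta_j$, so that the $\zeta_j$ are martingale differences. If $Au=\lambda u$, repeated substitution gives

$$\langle u,y_k\rangle=G_{k,-1}(\lambda)\langle u,x_0\rangle-\sum_{0\le j<k}G_{kj}(\lambda)\langle u,\zeta_j\rangle.\tag{4}$$

### 2.2 A Physical System: Two Springs Coupled by Noise

Let $u=(e_1+e_2)/\sqrt2$ and $u'=(e_1-e_2)/\sqrt2$. Our hard instances are

$$f_\lambda(x)=\tfrac12\|x\|^2-\tfrac{1-\lambda}2\langle u,x\rangle^2,\qquad x_0=u,\qquad \lambda\in[1/\kappa,1].$$

They belong to $\mathcal Q_\kappa$. The iterates stay in the plane spanned by the soft direction $u$, with eigenvalue $\lambda$, and the stiff direction $u'$, with eigenvalue $1$.

The two springs are independent in the differential equation, but sampling couples them. Given the past, both $\langle u,g_j\rangle$ and $\langle u',g_j\rangle$ have second moment $\|Ay_j\|^2/(2d)$. Their squared means are at most $\|Ay_j\|^2/d^2$. Hence, for $d\ge4$, both have conditional variance at least $\|Ay_j\|^2/(4d)$.

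For $r>0$, define $m_k=m_k(\lambda,r)$ and $\rho_k=\rho_k(\lambda,r)$ by

$$
\begin{aligned}
m_k&=G_{k,-1}(\lambda)^2+\frac1{4d}\sum_{0\le j<k}G_{kj}(\lambda)^2\rho_j,\\
\rho_k&=r^2m_k+\frac1{4d}\sum_{0\le j<k}G_{kj}(1)^2\rho_j.
\end{aligned}\tag{5}
$$

If $r\le\lambda$, then (4), orthogonality of martingale differences and induction give $\mathbb E\langle u,y_k\rangle^2\ge m_k$ and $\mathbb E\|Ay_k\|^2\ge\rho_k$. Therefore

$$\mathbb Ef_\lambda(x_N)\ge m_N(\lambda,r)\,f_\lambda(x_0)\qquad(r\le\lambda).\tag{6}$$

System (5) separates the two roles of the soft spring: $\lambda$ controls its restoring force, and $r$ controls the noise it produces.

To measure how the stiff spring amplifies noise on an interval $W$, define

$$R_k^W=1+\frac1{4d}\sum_{j\in W,\ j<k}G_{kj}(1)^2R_j^W\qquad(k\in W).$$

The *impulse* and the *heat* of $W$ are

$$B(W)=\sum_{j\in W}\eta_j,\qquad V(W)=d\sum_{j\in W}\eta_j^2R_j^W.$$

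The next lemma says that, when friction is small, an impulse much larger than $\log\kappa$ must produce heat.

**Lemma 1 (heating).** If $|W|\le d\kappa$ and $\min_W\pi_j\ge\frac78\max_W\pi_j$, then

$$B(W)\le C_1\big(V(W)^{1/4}+\ell\big).$$

The proof is in Appendix B.

### 2.3 Energy Lost and Gained in a Block

For an interval $J$, let

$$s(J)=\frac1d\sum_{i,j\in J,\ j\le i}w_j\pi_i.$$

This is the mean distance traveled during $J$ by a particle that starts at rest in a potential of unit slope.

Let $K=K_0\ell$, where $K_0\ge16$ will be chosen last. Cut $\{0,\dots,N-1\}$ into consecutive *blocks*. A block $J$ ends as soon as $s(J)\ge\kappa$, or $|J|\ge d\kappa/K$, or it reaches $N-1$. Its last index adds at most $|J|/d\le\kappa/K+1/d\le\kappa$ to $s(J)$. Thus $s(J)\le2\kappa$ for every block.

Call $J$ *fast* if $s(J)\ge\kappa$ and $|J|<d\kappa/K$. If there are $\mathcal N$ blocks, of which $\mathcal N_{\rm f}$ are fast, then

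$$\mathcal N-\mathcal N_{\rm f}\le1+\frac{NK}{d\kappa}.\tag{7}$$

We first bound the energy that the restoring force can remove, on average over $\lambda$.

**Lemma 2 (loss).** There is a constant $C_2$, independent of $K_0$, such that for every $r\ge1/\kappa$,

$$\frac1r\int_r^{2r}\log m_N(\lambda,r)\,d\lambda\ \ge\ \log m_N(0,r)-C_2\,\kappa r\,\mathcal N.$$

*Proof.* Unrolling (5) gives a finite sum $m_N(\lambda,r)=\sum_Qc_QQ(\lambda)^2$. The coefficients $c_Q\ge0$ do not depend on $\lambda$, and each $Q$ has the form

$$Q(\lambda)=\prod_l\frac{G_{k_lj_l}(\lambda)}{H_{k_lj_l}},\qquad -1=j_1<k_1\le j_2<k_2\le\cdots\le N.$$

Since $Q(0)=1$, the coefficients sum to $m_N(0,r)$. By concavity of the logarithm, it suffices to show that

$$\frac1r\int_r^{2r}\log|Q(\lambda)|\,d\lambda\ge-C\kappa r\mathcal N.\tag{8}$$

We begin on the negative axis. For $t>0$, formula (3) writes $Q(-t)$ as a sum of positive weights, one for each set $E$ of integers in $\bigcup_l(j_l,k_l)$. The weight of $E$ is proportional to $t^{|E|}$. Draw $E$ with probability proportional to its weight. Then

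$$t\frac{d}{dt}\log Q(-t)=\mathbb E|E|.$$

Fix a block $J$ with last index $b$. Suppose that $i\in E\cap J$ is not the largest element of $E\cap J$. Let $j<i<k$ be its neighbors in its chain in (3), with the endpoints of the chain included. Then $k\le b$. By monotonicity of $H$, the ratio of the weights of $E$ and $E\setminus\{i\}$ is

$$\frac td\,\frac{H_{ki}H_{ij}}{H_{kj}}\le\frac tdH_{bi}.$$

Deleting $i$ is injective on such sets $E$. Hence $i$ is a non-largest element of $E\cap J$ with probability at most $tH_{bi}/d$. Summing over $i$ and using (2) gives $\mathbb E|E\cap J|\le1+t\,s(J)\le1+2\kappa t$. Therefore

$$\log\frac{Q(-4r)}{Q(-r)}\le\mathcal N(\log4+6\kappa r)\le8\kappa r\mathcal N.\tag{9}$$

We now pass to the positive axis. The coefficients of $Q(-z)$ are nonnegative, so

$$\phi(z)=\log\frac{Q(-4r)}{|Q(z)|}\ge0\qquad\text{for }|z|<4r.$$

Factoring out a Blaschke product writes $\phi$ as a nonnegative harmonic function plus finitely many Green's functions $\mathcal G(\cdot,z_0)$ of this disc. For each summand, the average over $[r,2r]$ is at most $C$ times the value at $-r$:

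- For the harmonic part, and for poles with $|z_0|\ge3r$, this is Harnack's inequality in $|z|<3r$.
- For $|z_0|<3r$, we have $\mathcal G(-r,z_0)\ge c$. The average is at most $C$, since $\mathcal G(z,z_0)\le\log(8r/|z-z_0|)$.

Thus the average of $\phi$ over $[r,2r]$ is at most $C\phi(-r)$. Together with (9) and $Q(-4r)\ge1$, this proves (8). ∎

We next bound from below the energy that noise adds during a fast block. Note that $m_k(0,r)$ is nondecreasing in $k$, because $G_{kj}(0)=H_{kj}$.

**Lemma 3 (gain).** Let $K_0$ be sufficiently large. For every fast block $J$, there are finitely many numbers $\sigma_n>0$ such that, for all $r>0$,

$$\frac{m_{\max J+1}(0,r)}{m_{\min J}(0,r)}\ge\prod_n(1+r^2\sigma_n^2),\qquad \sum_n\min\{\sigma_n,\sigma_n^2\}\ge cK\kappa.$$

The constant $c$ does not depend on $K_0$.

*Proof.* For $i\in J$, let $M_i=\sum_{j\in J,\,j\le i}w_j$, so that $s(J)=\frac1d\sum_{i\in J}\pi_iM_i$. For $n\in\mathbb Z$, put

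$$W_n=\{i\in J:2^n\le M_i<2^{n+1}\},\qquad \Gamma_n=\frac{2^n}d\sum_{i\in W_n}\pi_i.$$

Call $n$ *good* if $\pi_iM_i\ge K/2$ for some $i\in W_n$. Indices with $\pi_iM_i<K/2$ contribute less than $\kappa/2$ to $s(J)$. Hence the sum of $\Gamma_n$ over good $n$ is at least $\kappa/4$. Keep only the good $n$ of one parity, chosen so that

$$\sum_n\Gamma_n\ge\kappa/8.\tag{10}$$

The corresponding intervals $W_{n-1}\cup W_n$ are disjoint.

Fix such an $n$, and let $t=\min W_n$ and $U=2^n\pi_t$. Since $\pi$ is nonincreasing, $U\ge K/4\ge4$. Thus $w_t\le1/\pi_t\le2^{n-2}$, and

$$\sum_{j\in W_{n-1}}w_j\ge M_t-w_t-2^{n-1}\ge2^{n-2}.\tag{11}$$

Write $R_j=R_j^{W_{n-1}}$ and define

$$\sigma_n^2=\frac{d\,\Gamma_n^2}{4^{n+1}}\sum_{j\in W_{n-1}}w_j^2R_j.$$

Let $a=\min W_{n-1}$ and $k=\max W_n+1$, and consider (5) at $\lambda=0$. For $j\in W_{n-1}$, induction gives $\rho_j\ge r^2m_aR_j$, and (2) gives $H_{kj}\ge 2^{-n}d\,\Gamma_nw_j$. In the formula for $m_k$, the constant term and the terms $j<a$ sum to at least $m_a$. Therefore $m_k\ge m_a(1+r^2\sigma_n^2)$. Multiplying over the disjoint intervals proves the first claim.

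For the second claim, we bound $\sigma_n$ in two ways. From $R_j\ge1$, (11) and Cauchy–Schwarz,

$$\sigma_n^2\ge\frac{d\,\Gamma_n^2}{64|W_{n-1}|}.\tag{12}$$

Next let $\gamma=8/7$, and split $W_{n-1}$ into the intervals

$$W^{(l)}=\{j\in W_{n-1}:\gamma^l\le\pi_j/\pi_t<\gamma^{l+1}\},\qquad l\ge0.$$

By (11), $\sum_l\gamma^{-l}B(W^{(l)})\ge U/4$. So some $l$ satisfies $B(W^{(l)})\ge c\gamma^{l/2}U$. For large $K_0$ this exceeds $2C_1\ell$, and Lemma 1 gives $V(W^{(l)})\ge c\gamma^{2l}U^4$. On $W^{(l)}$ we have $R_j\ge R_j^{W^{(l)}}$ and $w_j\ge\eta_j/(\gamma^{l+1}\pi_t)$. Hence

$$\sigma_n^2\ge\frac{\Gamma_n^2\,V(W^{(l)})}{4\gamma^{2l+2}U^2}\ge cK^2\Gamma_n^2.\tag{13}$$

By (10), either the indices with $\sigma_n>1$ or those with $\sigma_n\le1$ have $\sum\Gamma_n\ge\kappa/16$. In the first case, (13) gives $\sum\sigma_n\ge cK\kappa$ over these indices. In the second case, (12) and Cauchy–Schwarz give

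$$\sum_{n:\,\sigma_n\le1}\sigma_n^2\ge\frac{d(\kappa/16)^2}{64|J|}\ge cK\kappa.\qquad∎$$

## 3 Optimal Convergence Rates

### 3.1 A Lower Bound for Every Schedule

We choose a distribution of $\lambda$ under which each fast block gains at least as much as it loses.

**Theorem 1.** Let $d\ge d_0$, $\kappa\ge2$ and $N\ge1$. For every admissible schedule, there is $\lambda\in[1/\kappa,1]$ such that

$$\mathbb Ef_\lambda(x_N)\ge\exp\Big(-C-C\,\frac{N\log\kappa}{d\kappa}\Big)f_\lambda(x_0).$$

*Proof.* First suppose that the schedule is deterministic, with positive $\eta_k$ and $\alpha_k$. For $0\le i<\ell$, let $r_i=2^i/\kappa$. Let $\omega_i=2^{-i-1}/\ell$ for $1\le i<\ell$, and let $\omega_0=1-\sum_{i\ge1}\omega_i$. Then

$$\omega_0\ge\frac12,\qquad \omega_i\ge\frac1{2\ell\kappa r_i},\qquad \sum_i\omega_i\kappa r_i\le2,\qquad \frac14<r_{\ell-1}\le\frac12.$$

Draw $i$ with probability $\omega_i$, and then draw $\lambda$ uniformly from $[r_i,2r_i]$. Define the increasing function

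$$\psi(\sigma)=\sum_i\omega_i\log(1+r_i^2\sigma^2).$$

By (6) and Lemmas 2 and 3,

$$\mathbb E_\lambda\log\frac{\mathbb Ef_\lambda(x_N)}{f_\lambda(x_0)}\ge\sum_{J\text{ fast}}\ \sum_n\psi(\sigma_n)-2C_2\mathcal N.\tag{14}$$

We claim that each fast block contributes at least $2C_2$ to the sum. For $\sigma\le\kappa$, take the largest $i$ with $r_i\sigma\le1$. Then $r_i\ge\frac14\min\{1,1/\sigma\}$, so

$$\psi(\sigma)\ge\frac{\omega_ir_i^2\sigma^2}2\ge\frac{\min\{\sigma,\sigma^2\}}{16\ell\kappa}.$$

By monotonicity, the last bound remains valid for all $\sigma\le e^{2C_2}\kappa$ after multiplication by $e^{-2C_2}$. If all $\sigma_n$ of a block lie in this range, Lemma 3 gives $\sum_n\psi(\sigma_n)\ge ce^{-2C_2}K_0$. We fix $K_0$ so large that this is at least $2C_2$. If instead some $\sigma_n>e^{2C_2}\kappa$, the term $i=0$ alone gives $\psi(\sigma_n)\ge2C_2$. This proves the claim.

Now (7) and (14) give

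$$\mathbb E_\lambda\log\frac{\mathbb Ef_\lambda(x_N)}{f_\lambda(x_0)}\ge-2C_2\Big(1+\frac{NK_0\ell}{d\kappa}\Big).\tag{15}$$

The ratio inside the logarithm is continuous in the schedule and bounded above by $e^{CN}$. By the reverse Fatou lemma, (15) extends to schedules with zero entries.

Jensen's inequality then bounds the $\lambda$-average of the ratio itself from below by the exponential of the right side of (15). The law of $\lambda$ does not depend on the schedule, so this bound can also be averaged over a random schedule. Some $\lambda$ attains at least the average. ∎

For an infinite deterministic schedule, divide (15) by $N$ and apply the reverse Fatou lemma again. This gives one fixed $f_\lambda$ with

$$\limsup_{N\to\infty}\frac1N\log\mathbb Ef_\lambda(x_N)\ge-\frac{C\log\kappa}{d\kappa}.$$

Thus the exponent $2/(5d\sqrt\kappa)$ is unattainable for large $\kappa$, whatever prefactor is allowed.

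### 3.2 A Matching Schedule for Strongly Convex Quadratics

The upper bounds hold in every dimension. We build the schedule from *strokes*. Each stroke starts from rest, which we arrange by setting $\alpha=\beta=0$ in its first iteration.

The first lemma bounds the error made by ignoring the noise in a stroke.

**Lemma 4 (massive stroke).** Let $f\in\mathcal Q$. Run (1) with a constant $\eta\in(0,1]$ and deterministic $\beta_k=\alpha_k\in[0,1]$. Then $\bar x_k=\mathbb Ex_k$ follows NAG with step size $\delta=\eta/d$, and

$$\mathbb Ef(x_n)\le f(\bar x_n)+\tfrac12e^{4\eta n}\|Ax_0\|^2.$$

*Proof.* An iteration consists of the linear NAG step $x^+=(I-\delta A)y$, $v^+=x^+-x$, followed by subtracting $\eta\zeta$ from both $x^+$ and $v^+$. This proves the first claim.

Since $\operatorname{tr}A\le d$, we have $\delta A\preceq I$. For $p=0,1$, define

$$\mathcal E_p(x,v)=\tfrac12x^\top A^{p+1}x+\tfrac1{2\delta}v^\top A^pv.$$

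The NAG step does not increase either energy. Indeed, along an eigenvector of $\delta A$ with eigenvalue $h\in[0,1]$, we have $|y-x|\le|v|$ and

$$hx^2+(y-x)^2-h(x^+)^2-(v^+)^2=h(y-x)^2+h^2(1-h)y^2\ge0.$$

Given the past, the noise adds to the expected value of $\mathcal E_p$ at most

$$\frac{\eta^2}\delta\,\mathbb E\,\zeta^\top A^p\zeta\le\eta\sum_i(A^p)_{ii}(Ay)_i^2\le\eta\|Ay\|^2\le4\eta\,\mathcal E_1(x,v).\tag{16}$$

Taking $p=1$ gives $\mathbb E\mathcal E_1(x_k,v_k)\le\frac12(1+4\eta)^k\|Ax_0\|^2$.

The deviation $(x_k-\bar x_k,v_k-\mathbb Ev_k)$ starts at zero, follows the same linear step, and receives the same noise. Applying (16) with $p=0$ gives

$$\mathbb Ef(x_n-\bar x_n)\le\sum_{k<n}2\eta(1+4\eta)^k\|Ax_0\|^2\le\tfrac12e^{4\eta n}\|Ax_0\|^2.$$

Finally, $\mathbb Ef(x_n)=f(\bar x_n)+\mathbb Ef(x_n-\bar x_n)$. ∎

The error term depends on the initial gradient, which a short massless stroke can make small. For an RCGD step with $\eta\le1$, direct expansion gives

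$$\mathbb Ef(x^+)\le f(x)-\frac\eta{2d}\|Ax\|^2.\tag{17}$$

**Lemma 5 (cooling stroke).** Let $f\in\mathcal Q$. RCGD with $\eta_j=(n-j)/(2n-j)$ for $0\le j<n$ satisfies

$$\mathbb E\|Ax_n\|^2\le\frac{8d}n\,f(x_0).$$

*Proof.* Let $F(x)=\|Ax\|^2/(2d)$ and $\|x\|_A^2=x^\top Ax$. For any $z$ determined before step $j$,

$$\mathbb E\|x_{j+1}-z\|_A^2\le\mathbb E\Big[\|x_j-z\|_A^2-2\eta_j\big(F(x_j)-F(z)\big)+2\eta_j^2F(x_j)\Big].\tag{18}$$

Put $b_j=1+n/(n-j)$ for $-1\le j<n$, and $b_n=b_{n-1}$. Then $\eta_j=1/b_j$ for $0\le j<n$. For the analysis only, add a step with $\eta_n=1/b_n$.

Define $z_{-1}=0$ and $b_jz_j=b_{j-1}z_{j-1}+(b_j-b_{j-1})x_j$. By this definition and convexity,

$$b_j(x_j-z_j)=b_{j-1}(x_j-z_{j-1}),\qquad b_jF(z_j)\le\sum_{i=0}^j(b_i-b_{i-1})F(x_i).$$

Take $z=z_j$ in (18), multiply by $b_j^2$, and sum over $0\le j\le n$. The distances telescope, leaving

$$2\sum_{j=0}^n\big[b_j-1-(n-j+1)(b_j-b_{j-1})\big]\,\mathbb EF(x_j)\le b_{-1}^2\|x_0\|_A^2\le8f(x_0).$$

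The bracket equals $0$ for $j<n$ and $n$ for $j=n$. ∎

**Theorem 2.** For all $d\ge1$ and $\kappa\ge2$, there is a deterministic admissible ARCG schedule of length $n\le Cd\kappa/\log\kappa$ such that $\mathbb Ef(x_n)\le\frac12f(x_0)$ for all $f\in\mathcal Q_\kappa$ and all $x_0$.

*Proof.* First run a cooling stroke of length $n_1=\lceil16d\sqrt\kappa\rceil$. By (17) and Lemma 5, its output $x$ satisfies

$$\mathbb Ef(x)\le f(x_0),\qquad \mathbb E\|Ax\|^2\le\frac{f(x_0)}{2\sqrt\kappa}.$$

Then run a massive stroke with

$$n_2=\Big\lceil\frac{72d\kappa}{\log\kappa}\Big\rceil,\qquad \eta=\frac{\log\kappa}{8n_2},\qquad \alpha=\frac{1-\sqrt{\delta/\kappa}}{1+\sqrt{\delta/\kappa}},\qquad\text{where }\delta=\frac\eta d.$$

Here $\eta\le1$, $e^{4\eta n_2}=\sqrt\kappa$ and $n_2\sqrt{\delta/\kappa}\ge3$. Lemma 4 and the NAG bound (19), applied conditionally on $x$, give

$$\mathbb Ef(x_{n_1+n_2})\le\big(2e^{-3}+\tfrac14\big)f(x_0)\le\tfrac12f(x_0).$$

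Since $\sqrt\kappa\le\kappa/\log\kappa$, the total length is as claimed. ∎

Repeating this cycle and comparing with Theorem 1 gives our main conclusion.

**Corollary 1.** Let $d\ge d_0$ and $\kappa\ge2$, and let $\varepsilon$ be below an absolute constant. The least $N$ for which some admissible schedule guarantees $\mathbb Ef(x_N)\le\varepsilon f(x_0)$, for all $f\in\mathcal Q_\kappa$ and all $x_0$, is

$$\Theta\Big(\frac{d\kappa}{\log\kappa}\log\frac1\varepsilon\Big),$$

with absolute implied constants.

### 3.3 Sublinear Convergence for General Convex Quadratics

As is usual for coordinate methods, we measure the initial error by $\Phi(x)=\frac12\|x\|^2+f(x)$.

**Theorem 3.** For $d\ge d_0$ and $N\ge6d$,

$$\inf_{\text{admissible schedules}}\ \ \sup_{f\in\mathcal Q,\ \Phi(x_0)\le1}\mathbb Ef(x_N)=\Theta\Big(\frac d{N\log(N/d)}\Big).$$

*Proof.* For the lower bound, apply Theorem 1 with $\kappa=(N/d)\log(N/d)$. Then $N\log\kappa/(d\kappa)\le2$, while $\Phi(x_0)\le1$ and $f_\lambda(x_0)\ge1/(2\kappa)$.

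For the upper bound, let $n=\lfloor N/3\rfloor$ and $T=n/d\ge2$. Expanding $\|x^+\|^2$ and using (17) shows that an RCGD step with $\eta\le1$ satisfies $\mathbb E\Phi(x^+)\le\Phi(x)-2\eta f(x)/d$. Run three strokes of length $n$:

1. RCGD with $\eta=1$. Since $\mathbb Ef$ is nonincreasing, its output has $\mathbb Ef\le1/(2T)$.
2. A cooling stroke. Its output has $\mathbb E\|Ax\|^2\le4/T^2$ and $\mathbb E\|x\|^2\le2$.
3. A massive stroke with $\eta=(\log T)/(8n)$ and $\alpha_k=(k-1)/(k+2)$ for $k\ge1$.

By Lemma 4 and the NAG bound (20), the final expected error is at most

$$\frac{32}{T\log T}+\frac2{T^{3/2}}\le\frac C{T\log T}.$$

Any remaining iterations use $\eta=\alpha=\beta=0$. ∎

## 4 Discussions

**Consequence of Positive Mass.** With time scale $h$, Yang et al. (2016) identify the mass as $(1+\alpha)h^2/(2\eta)$ and the damping as $(1-\alpha)h/\eta$. Admissible schedules keep both nonnegative. Some restriction on the momentum is necessary in Theorem 1, as the following example shows.

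Let $d\ge2$, $\theta=1/(d\sqrt\kappa)$ and $\beta=\alpha$, and alternate

$$(\eta,\alpha)=\Big(0,\,-\frac{1-1/d}{1+\theta}\Big),\qquad(\eta,\alpha)=\Big(1,\,-\frac{1-\theta}{1-1/d}\Big).$$

Two such iterations of (1) combine to

$$y=x+\frac{1/d-\theta}{1+\theta}\,v,\qquad x^+=y-g,\qquad v^+=\frac{1-\theta}{1+\theta}\,v-g.$$

With $z=x+(\sqrt\kappa-1)v$, this is exactly the accelerated method (21). So the ARCG recursion can attain $O(d\sqrt\kappa\log(1/\varepsilon))$. In this schedule every gradient step has $\alpha<-1$, which corresponds to a negative mass.

**Damping and Heating.** The oscillator describes the mean of ARCG on quadratics. Lemma 4 shows that, after cooling, the fluctuations stay small while the impulse $\eta n$ is a small multiple of $\log\kappa$. Relaxing the softest spring requires $\eta n^2\gtrsim d\kappa$. The two conditions meet at $n\asymp d\kappa/\log\kappa$, and Theorem 1 shows that no admissible schedule improves on this balance.

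**Scope of the Results.** Our bounds concern the expected error of the last iterate, for schedules that do not react to the trajectory. If step sizes up to $\bar\eta\in[1,\kappa/2]$ are allowed, rescaling $f$ gives the lower bound with $\kappa/\bar\eta$ in place of $\kappa$. We have not optimized constants, and the proof gives a very large $d_0$. For nonquadratic strongly convex functions, Theorem 1 and the RCGD bound determine the complexity up to a factor $\log\kappa$. We do not know whether that factor can be gained there.

## Appendix A: A Brief Review of the Rates We Use

Let $f$ be convex with minimum $f(0)=0$ and a $(1/\delta)$-Lipschitz gradient. NAG starts from $y_0=x_0$ and takes

$$x_{k+1}=y_k-\delta\nabla f(y_k),\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}).$$

(i) If $f$ is $\mu$-strongly convex and $\alpha_k=(1-\sqrt{\delta\mu})/(1+\sqrt{\delta\mu})$, then (Nesterov, 2004, Section 2.2)

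$$f(x_n)\le(1-\sqrt{\delta\mu})^n\Big(f(x_0)+\frac\mu2\|x_0\|^2\Big)\le2e^{-n\sqrt{\delta\mu}}f(x_0).\tag{19}$$

(ii) If $\alpha_k=(k-1)/(k+2)$, then (Su et al., 2016)

$$f(x_n)\le\frac{2\|x_0\|^2}{\delta n^2}.\tag{20}$$

(iii) Now let $f$ be $(1/\kappa)$-strongly convex with $L_{\max}=1$, and let $\theta=1/(d\sqrt\kappa)$. The method of Lin et al. (2014) starts from $z_0=x_0$ and takes

$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-g,\qquad z^+=(1-\theta)z+\theta y-\sqrt\kappa\,g,\tag{21}$$

where $g=\nabla_if(y)e_i$ for a uniform $i$. It satisfies $\mathbb Ef(x_n)\le2(1-\theta)^nf(x_0)$. We use this only in Section 4.

## Appendix B: Proof of the Heating Lemma

We follow the area that the stiff spring occupies in phase space, namely the square root of the determinant of its covariance. Noise increases this area at a rate that depends on the displacement. A schedule could therefore try to apply its impulse only when the displacement is small. The following deterministic lemma limits that strategy.

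### B.1 An Inequality for Planar Orbits

For vectors in $\mathbb R^2$, write $\mathbf x\wedge\mathbf v=\det(\mathbf x,\mathbf v)$.

**Lemma 6.** Let $d\ge800$. On an interval $I$, suppose that $\mathbf x_j,\mathbf v_j\in\mathbb R^2$ satisfy

$$\mathbf v_{j+1}=\tilde\alpha_j\mathbf v_j-\delta_j\mathbf x_j,\qquad\mathbf x_{j+1}=\mathbf x_j+\mathbf v_{j+1}.\tag{22}$$

Assume that $0\le\delta_j\le1/d$, $0<\tilde\alpha_j\le1$, $\prod_{j\in I}\tilde\alpha_j\ge3/4$ and $|\mathbf x_j\wedge\mathbf v_j|\ge3/4$ on $I$. Put

$$I'=\{j\in I:\|\mathbf x_j\|\ge4\|\mathbf v_j\|\},\qquad S_q=\sum_{j\in I'}\delta_j^2\|\mathbf x_j\|^q.$$

Then $S_2\le S_4$ and, with $C_3=400$,

$$\sum_{j\in I}\delta_j\le C_3\Big(\min\{S_4,|I|S_2\}+\sqrt{S_2}+\frac1d\Big).$$

*Proof.* On $I'$ we have $\|\mathbf x_j\|^2\ge4\|\mathbf x_j\|\|\mathbf v_j\|\ge3$, so $S_2\le S_4$.

Cut $I$ into consecutive *flights*. A flight that starts at $p$, with speed $b=\|\mathbf v_p\|>0$, ends at the first $e$ with $\sum_{j=p}^e\delta_j\|\mathbf x_j\|>b/4$. The last flight may be incomplete.

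Within a flight, $\mathbf v_j$ is within distance $b/4$ of $(\prod_{p\le i<j}\tilde\alpha_i)\mathbf v_p$. This has two consequences:

- We have $\|\mathbf v_j\|\le5b/4$, and hence $\|\mathbf x_j\|\ge3/(5b)$.
- The component of $\mathbf x_j$ along $\mathbf v_p$ increases by at least $b/2$ between consecutive indices.

Call $j$ *near* if $\|\mathbf x_j\|<5b$, and *far* otherwise. A flight has at most $20$ near indices, and all far indices lie in $I'$. With $\varrho=\max\{5b,3/(5b)\}$,

$$\sum_{\rm far}\|\mathbf x_j\|^{-2}\le2\sum_{i\ge0}\max\{\varrho,ib/2\}^{-2}\le\frac2{\varrho^2}+\frac8{\varrho b}\le14.\tag{23}$$

For an incomplete flight, Cauchy–Schwarz and (23) give $\sum\delta_j\le20/d+\sqrt{14S_2}$.

For a complete flight, let $Y=\sum_{\rm far}\delta_j\|\mathbf x_j\|$. Near indices contribute at most $100b/d\le b/8$ to $\sum\delta_j\|\mathbf x_j\|$. Thus $Y\ge b/8$, and the full sum is at most $2Y$. It follows that

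$$\sum\delta_j\le\frac{5b}3\cdot2Y\le27Y^2.$$

By Cauchy–Schwarz and (23), $Y^2$ is at most $14\sum_{\rm far}\delta_j^2\|\mathbf x_j\|^4$. It is also at most $|I|\sum_{\rm far}\delta_j^2\|\mathbf x_j\|^2$. Summing either bound over the flights proves the lemma. ∎

### B.2 Growth of the Phase-Space Area

*Proof of Lemma 1.* Let $W=[a,b]$, $R_j=R_j^W$ and $V=V(W)$. Put $\delta_j=\eta_j/d$, and let $\tilde\alpha_j=\alpha_j-\delta_j\beta_j$ for $j>a$, with $\tilde\alpha_a=1$. Since $\tilde\alpha_j\ge\alpha_j(1-\delta_j)$, every interval $I\subseteq W$ with $B(I)\le d/8$ satisfies

$$\prod_{j\in I}\tilde\alpha_j\ge(7/8)^2\ge3/4.\tag{24}$$

Let $\chi_j$ be independent centered random variables of variance $R_j/(4d)$. Define a scalar process by $\xi_a=\nu_a=0$ and

$$\nu_{j+1}=\tilde\alpha_j\nu_j-\delta_j\xi_j-\eta_j\chi_j,\qquad\xi_{j+1}=\xi_j+\nu_{j+1}.$$

This is the stiff spring driven by the noise $\chi_j$. As in (4), $\xi_k+\beta_k\nu_k=-\sum_{a\le j<k}G_{kj}(1)\chi_j$. Hence

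$$R_k=1+\mathbb E(\xi_k+\beta_k\nu_k)^2.\tag{25}$$

Let $\Sigma_j$ be the covariance matrix of $(\xi_j,\nu_j)$, and put $D_j=\det\Sigma_j$ and $Z_j=d\sqrt{D_j}$. With $\mathbf 1=(1,1)^\top$,

$$\Sigma_{j+1}=P_j\Sigma_jP_j^\top+\frac d4\delta_j^2R_j\mathbf 1\mathbf 1^\top,\qquad P_j=\begin{pmatrix}1-\delta_j&\tilde\alpha_j\\-\delta_j&\tilde\alpha_j\end{pmatrix}.$$

The covariance of $(\xi_j,\nu_{j+1})$ has the same determinant as $\Sigma_{j+1}$. Computing it gives

$$D_{j+1}=\tilde\alpha_j^2D_j+\frac d4\delta_j^2R_j\,\mathbb E\xi_j^2.\tag{26}$$

In particular, $D_j>0$ for $j\ge a+2$.

For $t\ge a+2$, choose $\mathbf x_t,\mathbf v_t\in\mathbb R^2$ with Gram matrix $\Sigma_t/\sqrt{D_t}$, and extend them in both time directions by (22). We call this the *orbit fitted at $t$*. Its Gram matrices satisfy $\Omega_{j+1}=P_j\Omega_jP_j^\top$. The quantity $|\mathbf x_j\wedge\mathbf v_j|$ equals $1$ at $j=t$ and is multiplied by $\tilde\alpha_j$ in step $j$.

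**Step 1: A constant impulse creates area at least $1/\kappa$.** We may assume $B(W)\ge22C_3$, since otherwise the lemma holds for $C_1\ge22C_3$. Let $t_0$ be least such that $I=[a,t_0)$ has $B(I)\ge22C_3$. Then $t_0\ge a+2$, and $B(I)\le22C_3+1\le d/8$ for large $d_0$.

Use the orbit fitted at $t_0$. By (24), $1\le|\mathbf x_j\wedge\mathbf v_j|\le4/3$ for $a\le j\le t_0$. Let $\Psi_j=P_{t_0-1}\cdots P_{j+1}$. Then

$$\Sigma_{t_0}=\sum_{j\in I}\frac d4\delta_j^2R_j\,\Psi_j\mathbf 1\mathbf 1^\top\Psi_j^\top,$$

and also $\Sigma_{t_0}=\sqrt{D_{t_0}}\,\Psi_j\Omega_{j+1}\Psi_j^\top$ for each $j\in I$. Moreover,

$$\mathbf 1^\top\Omega_{j+1}^{-1}\mathbf 1=\frac{\|\mathbf x_{j+1}-\mathbf v_{j+1}\|^2}{|\mathbf x_{j+1}\wedge\mathbf v_{j+1}|^2}\ge\tfrac12\|\mathbf x_j\|^2.$$

Therefore

$$2=\operatorname{tr}(\Sigma_{t_0}^{-1}\Sigma_{t_0})=\sum_{j\in I}\frac{d\,\delta_j^2R_j}{4\sqrt{D_{t_0}}}\,\mathbf 1^\top\Omega_{j+1}^{-1}\mathbf 1\ge\frac{d^2S_2}{8Z_{t_0}}.$$

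Since $|I|\le d\kappa$, Lemma 6 gives

$$22C_3\le B(I)\le C_3\big(16\kappa Z_{t_0}+4\sqrt{Z_{t_0}}+1\big).$$

This forces $Z_{t_0}>1/\kappa$.

**Step 2: The impulse is bounded until the area doubles.** Let $t\ge t_0$, and let $I=[t,e)\subseteq W$ satisfy $B(I)\le d/8$ and $Z_e\le2Z_t$. Use the orbit fitted at $t$. By (24), it satisfies the hypotheses of Lemma 6 on $I$.

Noise only adds covariance, so $\Sigma_j\succeq\sqrt{D_t}\,\Omega_j$ for $j\ge t$. On $I'$ we have $\|\mathbf x_j+\beta_j\mathbf v_j\|\ge\frac34\|\mathbf x_j\|$. With (25), this gives

$$\mathbb E\xi_j^2\ge\sqrt{D_t}\,\|\mathbf x_j\|^2,\qquad R_j\ge1+\tfrac12\sqrt{D_t}\,\|\mathbf x_j\|^2\qquad(j\in I').$$

Using (24), (26) and the definition of $V$, we obtain

$$4D_t\ge D_e\ge\frac d8\Big(\sqrt{D_t}\,S_2+\tfrac12D_tS_4\Big),\qquad V\ge\tfrac12d^2Z_tS_2.$$

Hence $dS_4\le64$. Since also $S_2\le S_4$, we get $d^2S_2\le64\min\{Z_t,V/Z_t,d\}$. Lemma 6 now gives

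$$B(I)\le65C_3\Big(1+\min\{Z_t,V/Z_t,d\}^{1/2}\Big).\tag{27}$$

Fix $d_0$ so that $65C_3(1+\sqrt d)+1\le d/8$ for all $d\ge d_0$. While $t_i\le b$, let $t_{i+1}$ be the first index $e\in(t_i,b]$ with $Z_e>2Z_{t_i}$, or $b+1$ if there is none.

By induction on $e$, (27) holds for $I=[t_i,e)$ whenever $t_i\le e<t_{i+1}$. Indeed, (27) for one interval implies $B\le d/8$ for the next, because each index adds at most $1$. Including the last index gives

$$B([t_i,t_{i+1}))\le C\Big(1+\min\{Z_{t_i},V/Z_{t_i}\}^{1/2}\Big).\tag{28}$$

**Step 3: The heat bounds the number of doublings.** We have

$$\nu_k=-\sum_{a\le j<k}\frac{\pi_{k-1}}{\pi_j}\big[\delta_j(\xi_j+\beta_j\nu_j)+\eta_j\chi_j\big].$$

By (25), Cauchy–Schwarz and independence,

$$\mathbb E\nu_k^2\le2|W|\sum_{j\in W}\delta_j^2R_j+\frac1{2d}\sum_{j\in W}\eta_j^2R_j\le\frac{3\kappa V}{d^2}.$$

Also $\mathbb E\xi_k^2\le(d\kappa)^2\max_j\mathbb E\nu_j^2$. Hence $Z_k\le3\kappa^2V$.

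Since $Z_{t_0}>1/\kappa$, there are at most $1+\log_2(3\kappa^3V)\le C(\ell+V^{1/4})$ intervals $[t_i,t_{i+1})$. The values $Z_{t_i}$ at their left endpoints at least double each time. Summing two geometric series, one on each side of $\sqrt V$, gives

$$\sum_i\min\{Z_{t_i},V/Z_{t_i}\}^{1/2}\le CV^{1/4}.$$

Finally, sum (28) over $i$ and add $B([a,t_0))\le22C_3+1$. This yields $B(W)\le C_1(V^{1/4}+\ell)$. ∎
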